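# Query Complexity of Saddle Points Beyond Topological Vector Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological minimax theorems replace the segments in the Sion theorem by paths. We determine what this costs an algorithm that can ask only for payoffs, best replies of the maximizer, and points on the paths. The task is to secure the value up to $\varepsilon$ against $n$ given strategies of the minimizer, and to certify this. When these strategies include a best reply to every strategy of the maximizer, this means finding an $\varepsilon$-saddle point.

Suppose that the payoff is 1-Lipschitz along the maximizer's paths and along the minimizer's paths that end at a given strategy. Then, for fixed $n$, the query complexity is $(\log(1/\varepsilon))^{n-1-o(1)}$, so the nested bisection of the classical existence proof has the optimal exponent. If the payoff is 1-Lipschitz along all paths, there is still no algorithm polynomial in $n$ and $\log(1/\varepsilon)$. If it is also affine in the maximizer's variable, the complexity at $\varepsilon=2^{-n}$ is $n^{(1+o(1))\log_2 n}$. By contrast, polynomially many queries suffice whenever the minimizer's paths are segments.

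**Key Words.** Zero-sum games, saddle points, topological minimax theorems, connectedness, query complexity.

## 1. Introduction

Consider a two-person zero-sum game with compact strategy spaces $X$, $Y$ and a continuous payoff $f:X\times Y\to\mathbb R$, which the first player maximizes and the second minimizes. A pair $(x,y)$ is an $\varepsilon$-saddle point if

$$\max_{x'\in X}f(x',y)-\min_{y'\in Y}f(x,y')\le\varepsilon .$$

For $\varepsilon=0$, it is a saddle point.

The existence theorems of Von Neumann (Ref. 1) and Sion (Ref. 2) concern convex sets. Wu (Ref. 3) discovered that connectedness can take the place of convexity, and this idea was developed in Refs. 4–8 and elsewhere. In the theorem of Yu and Yuan (Ref. 8), finite intersections of upper level sets in $X$ are connected, and any two points of $Y$ are joined by a path along which $f$ satisfies a dyadic quasiconvexity condition. Their proof shows, by induction and bisection, that any $n$ upper level sets below the upper value have a common point.

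Under a Lipschitz condition, this proof becomes an algorithm with about $(\log(n/\varepsilon))^{n-1}$ steps. Matrix games, on the other hand, are solvable in polynomial time. Thus, although linear structure is not needed for a saddle point to exist, one may ask whether it is needed to find one.

In this note, we show that without it no efficient general method exists. We give the algorithm the operations used in the existence proof: payoffs, best replies of the maximizer, and points on paths. With the Lipschitz normalization of Section 2, we obtain the following results for the problem with $n$ level sets.

(a) For fixed $n$, the optimal exponent of $\log(1/\varepsilon)$ is exactly $n-1$, even for randomized algorithms. Here, on the minimizer's side, the Lipschitz condition is imposed only on paths ending at one of the $n$ given strategies. These are the paths that the induction needs.

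(b) If the Lipschitz condition is imposed on all paths, the exponent is still at least $\lceil\log_2 n\rceil$. If the payoff is also affine in $x$, it is at most $\lceil\log_2 n\rceil+1$.

(c) If $Y$ is convex and its paths are segments, the complexity is polynomial in $n$ and $\log(1/\varepsilon)$, with no linear structure on $X$.

The lower bounds also hold for finding $\varepsilon$-saddle points, and even for estimating the value. In particular, the two main theorems of Ref. 8, one for general $Y$ and one for convex $Y$, are separated by a superpolynomial gap in this model.

## 2. Preliminaries

Throughout, logarithms are to base 2, and

$$n\ge2,\qquad [n]:=\{1,\dots,n\},\qquad 0<\varepsilon\le1/4,\qquad \ell:=\log(1/\varepsilon).$$

A *path game of order $n$* consists of compact Hausdorff spaces $X$ and $Y$, a continuous function $f:X\times Y\to[0,1]$, points $y_1,\dots,y_n\in Y$, a map $b:Y\to X$, and continuous paths

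$$\sigma_{x,x'}:[0,1]\to X\ \text{ from } x \text{ to } x',\qquad \tau_{y,y'}:[0,1]\to Y\ \text{ from } y \text{ to } y'.$$

For all $x,x'\in X$ and $y,y'\in Y$, we require that:

(P1) $f(b(y),y)=\max_{x''\in X}f(x'',y)$;

(P2) $s\mapsto f(\sigma_{x,x'}(s),y)$ is quasiconcave and 1-Lipschitz;

(P3) $t\mapsto f(x,\tau_{y,y'}(t))$ is quasiconvex, and it is 1-Lipschitz if $y'\in\{y_1,\dots,y_n\}$.

By (P2), every intersection of upper level sets in $X$ is path-connected or empty. Together with (P3), this gives conditions (A1)–(A4) of Ref. 8. Hence, every path game has a saddle point; we denote its value by $v^*$. Put

$$\varphi(y):=f(b(y),y),\qquad \psi(x):=\min_{i\in[n]}f(x,y_i).$$

An *$\varepsilon$-solution* is a pair $(x,y)$ with $\varphi(y)-\psi(x)\le\varepsilon$. Since $\varphi(y)\ge v^*$, the point $x$ then lies in all the level sets $\{f(\cdot,y_i)\ge v^*-\varepsilon\}$, and $y$ certifies this fact. Every saddle point is an $\varepsilon$-solution.

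We use three subclasses. A path game is:

- *spanned* if $\min_{y\in Y}f(x,y)=\psi(x)$ for all $x$, as in the mixed extension of a matrix with $n$ columns;
- *affine* if $X$ is convex in a topological vector space, $\sigma_{x,x'}(s)=(1-s)x+sx'$, and $f$ is affine in $x$;
- *uniform* if the Lipschitz condition in (P3) holds for all $y'\in Y$.

In a spanned game, the $\varepsilon$-solutions are exactly the $\varepsilon$-saddle points.

An algorithm knows $n$ and $\varepsilon$, and initially holds the strategies $y_1,\dots,y_n$. In one *query*, it obtains one of

$$f(x,y),\qquad b(y),\qquad \sigma_{x,x'}(s),\qquad \tau_{y,y'}(t),$$

for strategies that it holds and parameters of its choice. Payoffs are returned exactly. A strategy is returned as a fresh name, which carries no information and can be used in later queries or in the output. All other computation is free.

The *query complexity* of a class is the least $q$ such that some randomized algorithm, on every game of the class, makes at most $q$ queries and outputs an $\varepsilon$-solution with probability at least $2/3$.

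For the upper bounds, we need two standard tools. Let $\Delta\subset\mathbb R^n$ be the simplex with vertices $e_1,\dots,e_n$, and let $|\cdot|$ be the Euclidean norm. The first tool is the method of centers of gravity.

**Lemma 2.1.** Let $0<\eta<1$. Suppose that, whenever we choose a point $p$ in the relative interior of $\Delta$, we receive an affine function $g_p$ with $g_p(p)=0$ and $\max_\Delta g_p-\min_\Delta g_p\le2$. Then, we can choose successively at most $\lceil2n\log(1/\eta)\rceil$ points so that $\max_p g_p\ge-2\eta$ on $\Delta$.

**Proof.** Start with $R=\Delta$. Choose the centroid $p$ of $R$, replace $R$ by $R\cap\{g_p\le0\}$, and repeat. If some $g_p$ vanishes identically, we are done. Otherwise, by the Grünbaum inequality (Ref. 9), each step multiplies the volume by at most $1-1/e<2^{-1/2}$. At the end, $\operatorname{vol}R<\eta^{n-1}\operatorname{vol}\Delta$. For each $u\in\Delta$, the set $u+\eta(\Delta-u)$ therefore contains a point at which some $g_p$ is positive, and then $g_p(u)\ge-2\eta$. □

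**Lemma 2.2.** (Yudin and Nemirovskii; see Ref. 10, Section 4.3.) Let $C\subset\Delta$ be closed and convex, and suppose that it contains a known ball of radius $r$ in the affine hull of $\Delta$. Let $h$ be a known convex 1-Lipschitz function, and let $0<\eta<1$. Then, a deterministic algorithm finds $q\in C$ with $h(q)\le\min_Ch+\eta$, using a number of membership tests for $C$ that is polynomial in $n$, $\log(1/r)$, and $\log(1/\eta)$.

In Ref. 10, the point found is only close to $C$. A small contraction toward the center of the ball gives the form above.

## 3. Main Results

We begin with the lower bounds.

**Theorem 3.1.** Let $d:=n-1$ in case (i) below, and let $d:=\lceil\log n\rceil$ in case (ii). Suppose that

$$K:=\left\lfloor\frac{\ell}{12\,d^2(\log\ell)^2}\right\rfloor\ge2 .$$

Then, each of the following classes of path games of order $n$ has query complexity at least $K^d-1$:

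(i) the affine games, and the spanned games;

(ii) the uniform affine games, and the uniform spanned games.

**Proof.** We join pairs of strategies of the minimizer by new paths. Each path contains a secret point that is as strong as its two ends together. Best replies reveal this point digit by digit, and the clock of a path starts only when both of its ends have been located. The digits come more slowly as the path ages. As a result, each further level of nested secret points multiplies the necessary time by $K$.

*Step 1. The space $Y$.* Put $T:=K^d$ and $M:=8T$. We use two schedules $0=a_0<a_1<\dots<a_D$:

$$\begin{aligned}
&\text{short:} && a_{j+1}=a_j+\lfloor a_j/K\rfloor+1, && D=\lceil K\log(T+1)\rceil;\\
&\text{long:} && a_{j+1}=a_j+1, && D=T.
\end{aligned}$$

In the short schedule, $a_{j+1}+1\ge(1+1/K)(a_j+1)$, so $a_j+1\ge2^{j/K}$. Hence, $a_D\ge T$ in both schedules.

Let $V_0:=\{y_1,\dots,y_n\}$ be a set of $n$ nodes. For $h=1,\dots,T$, consider each ordered pair $(u,v)$ of nodes of $V_{h-1}$ that has not yet been treated, allowing $u=v$. Attach to it a *chain* $P=(u,v)$, that is, a path from $u$ to $v$ with $M^D$ new inner nodes. Here, $D$ comes from the schedule of $P$. In case (i), this schedule is short if $v\in V_0$ and long otherwise. In case (ii), it is always short. Let $V_h$ consist of $V_{h-1}$ and the new nodes.

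Finally, add a node $\omega$ and join it by an edge to every other node. Let $Y$ be the resulting finite graph, with edges of length 1.

For $y\in Y$, let $\nu(y)$ be the nearest node, with a fixed choice at the midpoints of edges. The path $\tau_{y,y'}$ runs at constant speed from $y$ to $u=\nu(y)$, then to $v=\nu(y')$, and then to $y'$. Between $u$ and $v$, it follows the chain $(u,v)$ if there is one. Otherwise, it follows the edges through $\omega$.

*Step 2. Secrets, dates, and labels.* On each chain $P$, choose an inner node $r(P)$ uniformly at random, independently of the other chains. For $0\le j\le D$, divide the inner nodes into $M^j$ equal blocks of consecutive nodes. The *window* $W_j(P)$ is the block containing $r(P)$.

Define *dates* recursively. Put $\theta(y_i):=0$. For a chain $P=(u,v)$ and an inner node $z$ of $P$, put

$$\theta(P):=\max\{\theta(u),\theta(v)\},\qquad \theta(z):=\theta(P)+\max\{a_j:z\in W_j(P)\}.$$

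Put also $\theta(\omega):=\infty$.

For an integer $k\in[0,T]$, let $W^k(P):=W_j(P)$, where $j$ is the largest index with $\theta(P)+a_j\le k$. If there is no such index, take $j=0$. Define *labels* by $A^k(y_i):=\{i\}$, $A^k(\omega):=[n]$, and, for an inner node $z$ of $P=(u,v)$,

$$A^k(z):=\begin{cases}
A^k(u), & \text{if } z \text{ precedes } W^k(P),\\
A^k(u)\cup A^k(v), & \text{if } z\in W^k(P),\\
A^k(v), & \text{if } z \text{ follows } W^k(P).
\end{cases}$$

The midpoint of an edge is labeled by the intersection of the labels of its ends.

Since $W^k(P)$ shrinks as $k$ increases, induction on the stage $h$ gives

$$A^{k+1}(p)\subset A^k(p)\quad\text{at every node or midpoint } p. \tag{1}$$

Moreover, along $\tau_{y,y'}$, the labels are nondecreasing up to the point $r(P)$, or $\omega$, and nonincreasing afterward. This turning point does not depend on $k$.

*Step 3. Labels remain small.* Let $\beta(m):=d-m$ in case (i), and let $\beta(m):=2^{d-1-m}$ in case (ii). We claim that, for each node $z$, each $k<T$, and each integer $m\ge0$,

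$$k-\theta(z)\ge K^m\quad\Longrightarrow\quad |A^k(z)|\le\beta(m). \tag{2}$$

The hypothesis implies $m\le d-1$, so (2) holds on $V_0$. We proceed by induction on the stage, for all $m$ at once.

Let $z$ be an inner node of $P=(u,v)$ satisfying the hypothesis. The dates of $u$ and $v$ are at most $\theta(P)\le\theta(z)$. If $z\notin W^k(P)$, its label is that of $u$ or of $v$, and (2) follows.

Suppose now that $z\in W^k(P)$. Since $\theta(P)\le k<T\le a_D$, we have $W^k(P)=W_j(P)$ with $a_j\le k-\theta(P)<a_{j+1}$. Also, $\theta(z)\ge\theta(P)+a_j$. Therefore,

$$K^m\le k-\theta(z)\le a_{j+1}-a_j-1 .$$

This is impossible for the long schedule. For the short schedule, it gives

$$k-\theta(P)\ge a_j\ge K^{m+1}.$$

Thus, $u$ and $v$ satisfy the hypothesis of (2) with $m+1$. In case (i), $v\in V_0$, so $|A^k(z)|\le\beta(m+1)+1=\beta(m)$. In case (ii), $|A^k(z)|\le2\beta(m+1)=\beta(m)$. This proves (2).

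Since $\beta(0)<n$ in both cases, we conclude that

$$A^k(z)\ne[n]\quad\text{whenever } \theta(z)<k<T. \tag{3}$$

*Step 4. The games.* Let $N$ be the number of inner nodes of a short chain, and put $\kappa:=1/(2N+4)$. A *row* is a pair $(k,B)$, where $k\in\{0,\dots,T\}$ is its *time* and $B$ is a proper subset of $[n]$. At a node or midpoint $p$, its payoff is $\kappa$ if $A^k(p)\subset B$, and 0 otherwise. We interpolate linearly on half-edges. Order the rows by

$$(k,B)\le(k',B')\iff k\le k'\text{ and }B\subset B'.$$

By (1), a larger row has a payoff at least as large at every point of $Y$.

Let $X_1$ be the simplex of probability vectors on the rows, and let $f$ be the expected payoff. Let $X_2\subset X_1$ be the union of the edges that join comparable rows. We make both $X_1\times Y$ and $X_2\times Y$ into path games.

By Step 2, the payoff of every row along $\tau_{y,y'}$ is nonincreasing up to a common turning point and nondecreasing afterward. The same is then true of every mixture of rows, so the payoff is quasiconvex along the path. It changes at rate at most $2\kappa$ per unit length. A path through a short chain or through $\omega$ has length at most $N+2$. Thus, (P3) holds, and in case (ii) the games are uniform.

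On $X_1$, we use segments, so (P2) is clear. For $x,x'\in X_2$, let $(k,B)$ and $(k',B')$ be the largest rows in their supports, and let $k'':=\max\{k,k'\}$. The path $\sigma_{x,x'}$ passes linearly, in six equal time intervals, through

$$x,\quad(k,B),\quad(k'',B),\quad(k'',B\cap B'),\quad(k'',B'),\quad(k',B'),\quad x'.$$

Let $f_0,\dots,f_6$ be the payoffs of these points against a fixed $y$. Then,

$$f_0\le f_1\le f_2,\qquad f_3=\min\{f_2,f_4\},\qquad f_4\ge f_5\ge f_6 .$$

To see the middle equality, note that it holds at nodes and midpoints. The labels at the two ends of a half-edge are nested, so one of the rows $(k'',B)$, $(k'',B')$ attains the minimum at both ends. The equality therefore holds on the whole half-edge. The three relations show that the payoff along the path is quasiconcave. Its Lipschitz constant is at most $6\kappa\le1$, which proves (P2).

If $k:=\theta(\nu(y))+1<T$, define

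$$b(y):=\bigl(k,A^k(\nu(y))\bigr). \tag{4}$$

This is a row by (3). Its payoff against $y$ is $\kappa$, the largest possible. For all other $y$, let $b(y)$ be any best reply. This gives (P1).

Each row has payoff 0 against some $y_i$. Averaging over $i$, we obtain

$$\psi(x)\le\kappa(1-1/n)\quad\text{for all } x\in X_1. \tag{5}$$

The game on $X_1$ is affine. On $X_2$, we have $\psi=0\le f$, so that game is spanned.

*Step 5. The dates advance slowly.* Fix a deterministic algorithm making at most $T-2$ queries, and consider either game. Call a node *marked* once it equals $\nu(y)$ for a strategy $y$ held by the algorithm. Each query marks at most one new node, and after $k$ queries all marked nodes lie in $V_k$. Thus, every path queried in $Y$ follows a chain with marked ends; call such a chain *used*. Every held point of $Y$ lies in $V_0$ or on a used chain.

We simulate the run with provisional dates $\theta'$. Put $\theta':=0$ on $V_0$, and put $\theta'(P):=\max\{\theta'(u),\theta'(v)\}$ for a used chain $P=(u,v)$. If an inner node $z$ of $P$ is first marked at query $k$, set

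$$\theta'(z):=\theta'(P)+\max\{a_j:z\in W_j(P),\ \theta'(P)+a_j\le k\}.$$

By induction, $\theta'(P)\le k-1$, so this is well defined and $\theta'(z)\le k$. The simulation answers all queries by the formulas above, including (4), with $\theta'$ in place of $\theta$. These formulas remain meaningful if a pair $(k,[n])$ should occur.

A best reply returned at query $k$ has time at most $k$, and the paths $\sigma$ create no larger times. Hence, the first $k$ queries can be simulated by inspecting only the windows $W_j(P)$ for which $P$ is used and $\theta'(P)+a_j\le k$.

Let $z\in P$ be first marked at query $k$, and let $j$ be the least index with $\theta'(P)+a_j>k$. This index exists because $a_D\ge T$, and $j\ge1$. Call $z$ *lucky* if $z\in W_j(P)$. The window $W_j(P)$ has not yet been inspected. Given all the windows inspected so far, including $W_{j-1}(P)$, it is uniformly distributed among the $M$ blocks of $W_{j-1}(P)$. Therefore, $z$ is lucky with probability at most $1/M$. The probability that some node is lucky is at most $T/M=1/8$.

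If no node is lucky, induction on the queries shows that $\theta'=\theta$ on all marked nodes, and that the simulated run is the true run. In this event, every marked node has date at most $T-2$. By (4),

$$\varphi(y)=\kappa\quad\text{for every } y \text{ held by the algorithm}. \tag{6}$$

*Step 6. Conclusion.* For the short schedule, we have

$$D+1\le K(d\log K+1)+2\le3Kd\log K,\qquad \log M=3+d\log K\le4d\log K .$$

Since $K\le\ell$, the definition of $K$ gives $(D+1)\log M\le\ell$. Also, $n\le2^d\le T$. Therefore,

$$n/\kappa=n(2N+4)<8TN=M^{D+1}\le1/\varepsilon .$$

By (5) and (6), if no node is lucky, the output satisfies

$$\varphi(y)-\psi(x)\ge\kappa/n>\varepsilon .$$

Thus, every deterministic algorithm with at most $T-2$ queries succeeds with probability at most $1/8$ over the secrets. Averaging over the coins of a randomized algorithm, we find fixed secrets for which it succeeds with probability at most $1/8$. This completes the proof. □

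The same construction shows that each part of the saddle-point problem is hard by itself.

**Corollary 3.1.** Under the assumptions of Theorem 3.1, consider the spanned games in case (i) and the uniform spanned games in case (ii). Each of the following tasks requires at least $K^d-1$ queries for success probability $2/3$:

(B1) finding $y$ with $\max_xf(x,y)\le v^*+\varepsilon$;

(B2) finding $x$ with $\min_yf(x,y)\ge v^*-\varepsilon$;

(B3) finding a number within $\varepsilon$ of $v^*$.

**Proof.** The game on $X_2$ has value 0, and $\kappa>n\varepsilon\ge2\varepsilon$. Hence, (6) proves the assertion for (B1).

Define a game on a larger space $X_2^+$ by the same formulas, but allow also the rows $(k,[n])$. The verification of (P1)–(P3) is unchanged. If $x\in X_2^+$ gives total weight $w$ to the new rows, then $f(x,\cdot)\ge\kappa w=\psi(x)$. Thus, this game is spanned and has value $\kappa$.

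If no node is lucky, the runs on $X_2$ and $X_2^+$ coincide. Every held $x$ then has $\psi(x)=0$, which proves the assertion for (B2). Finally, no number is within $\varepsilon$ of both 0 and $\kappa$. The success probabilities for (B3) in the two games therefore have sum at most $9/8<4/3$. □

We next show that the exponent in Theorem 3.1(i) is exact. For affine games, the exponent in Theorem 3.1(ii) is within one of being exact.

**Theorem 3.2.** Put $L:=\log(n/\varepsilon)+4$. An $\varepsilon$-solution can be found deterministically:

(i) in every path game of order $n$, with at most $14L^{n-1}$ queries;

(ii) in every uniform affine path game of order $n$, with at most $8n^3L^{\lceil\log n\rceil+1}$ queries.

**Proof.** In both parts, $w$ denotes the least value $\varphi(y)$ computed so far, and we retain a point $y$ attaining it. It suffices to find $x$ with $\psi(x)\ge w-\varepsilon$. Since $w$ can only decrease, lower bounds expressed in terms of $w$ remain valid during the run.

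(i) This is a quantitative form of the induction in Ref. 8. Let $\delta:=\varepsilon/(2n)$ and $m:=\lceil\log(1/\delta)\rceil$. For $k=0,\dots,n-1$, we construct a procedure $S_k(y)$ that returns a point $x$ with

$$f(x,z)\ge w-2k\delta\quad\text{for } z\in\{y,y_1,\dots,y_k\}.$$

The procedure $S_0(y)$ computes $\varphi(y)$ and returns $b(y)$.

For $k\ge1$, write $\tau:=\tau_{y,y_k}$, and let $x_t$ be the output of $S_{k-1}(\tau(t))$. Call $t\in(0,1)$ *left* if $f(x_t,y)\ge f(x_t,y_k)$, and *right* otherwise. Call 0 left and 1 right. After $m$ bisections, we have a left $t$ and a right $t'$ with $|t-t'|\le\delta$. Put $c:=w-2(k-1)\delta$. By (P3),

$$f(x_t,y)\ge c,\qquad f(x_{t'},y_k)\ge c .$$

Both $x_t$ and $x_{t'}$ have payoff at least $c$ against $y_1,\dots,y_{k-1}$, and at least $c-\delta$ against $\tau(t)$. By (P2), so does every point of $\sigma:=\sigma_{x_t,x_{t'}}$. Using (P3) again,

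$$\max\{f(\sigma(s),y),f(\sigma(s),y_k)\}\ge c-\delta\quad\text{for all } s .$$

A second bisection gives $s,s'$ with $|s-s'|\le\delta$ such that $f(\sigma(s),y)\ge c-\delta$ and $f(\sigma(s'),y_k)\ge c-\delta$. Then, $f(\sigma(s),y_k)\ge c-2\delta$, and we return $\sigma(s)$.

The numbers of queries satisfy $q_0=2$ and $q_k\le(m+2)(q_{k-1}+6)$. Hence, $q_k+12\le14(m+2)^k$. Since $m+2\le L$, the call $S_{n-1}(y_n)$ proves (i).

(ii) Let $d:=\lceil\log n\rceil$, $\delta:=\varepsilon/(2d)$, and $m:=\lceil\log(1/\delta)\rceil$. For $u,v\in Y$ and $\lambda\in[0,1]$, define the *excess*

$$E_x(t):=f(x,\tau_{u,v}(t))-(1-\lambda)f(x,u)-\lambda f(x,v).$$

It is affine in $x$ and quasiconvex in $t$, and $\min\{E_x(0),E_x(1)\}\le0$. By the Sion theorem, there is $t^*$ with $E_x(t^*)\le0$ for all $x\in X$.

The interval $\{E_x\le0\}$ contains $t^*$ and an end of $[0,1]$, which can be identified from $f(x,u)$ and $f(x,v)$. Therefore, an observation $E_x(t)>\delta$ tells us on which side of $t$ the point $t^*$ lies. By uniformity, such an observation is impossible if $|t-t^*|\le\delta$.

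Let $p$ be in the relative interior of $\Delta$. We show how to find $x_p$ with

$$\sum_ip_if(x_p,y_i)\ge w-d\delta. \tag{7}$$

Take a binary tree of depth $d$ with $n$ leaves, in which each inner vertex has two children. Leaf $i$ carries the point $y_i$ and the weight $p_i$. For an inner vertex $\gamma$ with children $\gamma'$ and $\gamma''$, let $\lambda_\gamma$ be the fraction of the weight below $\gamma$ that lies in the subtree of $\gamma''$. The vertex $\gamma$ carries an interval $I_\gamma$, initially $[0,1]$, and the point

$$z_\gamma:=\tau_{z_{\gamma'},z_{\gamma''}}(t_\gamma),$$

where $t_\gamma$ is the midpoint of $I_\gamma$.

In one round, we compute all the points $z_\gamma$, the best reply $x$ to the point at the root, and the payoffs of $x$ at all vertices. This takes at most $3n$ queries, and gives the excess at each inner vertex $\gamma$ for $\lambda=\lambda_\gamma$ and $t=t_\gamma$. If all these excesses are at most $\delta$, then summing down the tree gives (7) with $x_p:=x$. Otherwise, choose a vertex $\gamma$ with excess greater than $\delta$. Replace $I_\gamma$ by the half containing the corresponding $t^*$, reset the intervals of all proper ancestors of $\gamma$ to $[0,1]$, and start a new round.

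An interval is halved at most $m$ times without being reset. Thus, if $H(\gamma)$ counts all halvings in the subtree of $\gamma$, then

$$1+H(\gamma)\le(m+1)\bigl(1+H(\gamma')+H(\gamma'')\bigr).$$

It follows by induction that there are at most $n(m+1)^d$ rounds.

Now apply Lemma 2.1 with $\eta:=\varepsilon/4$ and

$$g_p(\mu):=\sum_i(\mu_i-p_i)f(x_p,y_i).$$

After at most $2nL$ choices of $p$, inequality (7) gives

$$\max_p\sum_i\mu_if(x_p,y_i)\ge w-\varepsilon\quad\text{for all }\mu\in\Delta .$$

By the Von Neumann theorem, some convex combination $x$ of the points $x_p$ satisfies $\psi(x)\ge w-\varepsilon$. Its weights are computed from known payoffs, and it is formed by fewer than $2nL$ path queries. Since $m+1\le L$, the total number of queries is at most $2nL(3n^2L^d+1)\le8n^3L^{d+1}$. □

Combining the two theorems, we obtain the following asymptotic statements.

**Corollary 3.2.**

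(i) For each of the classes of all, affine, and spanned path games of order $n$, the query complexity is $\ell^{\,n-1-o(1)}$ when $n$ is fixed and $\varepsilon\to0$. It is $2^{\Theta(n\log n)}$ when $\varepsilon=2^{-n^3}$ and $n\to\infty$.

(ii) Let $\varepsilon=2^{-n}$ and $n\to\infty$. The query complexity of the uniform affine games is $n^{(1+o(1))\log n}$. That of the uniform spanned games is at least $n^{(1-o(1))\log n}$.

In Theorem 3.1, the space $X$ may be a simplex and the payoff may be affine on it. The next theorem shows that linear structure on the other side, where the best replies are requested, removes the difficulty. It is the algorithmic counterpart of Theorem 3.2 of Ref. 8.

**Theorem 3.3.** Consider the path games of order $n$ in which $Y$ is a convex subset of a topological vector space and $\tau_{y,y'}(t)=(1-t)y+ty'$. In these games, an $\varepsilon$-solution can be found deterministically with a number of queries polynomial in $n$ and $\ell$.

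**Proof.** For $u\in\Delta$, write $f(x,u)$ for $f(x,\sum_iu_iy_i)$, and similarly for $b$ and $\varphi$. The point $\sum_iu_iy_i$ is obtained by at most $n-1$ path queries. The function $f(x,\cdot)$ is quasiconvex on $\Delta$, and

$$|f(x,u)-f(x,u')|\le\|u-u'\|_1\le n|u-u'|. \tag{8}$$

To prove (8), consider a nonnegative vector whose coordinates have sum at least 1. Raising its $i$th coordinate by $a$ moves its normalization toward $e_i$, with path parameter at most $a$. Raise $u$ and $u'$ in this way to their coordinatewise maximum, and apply (P3) at each step.

It suffices to solve the following problem for a given $c\in[0,1]$: find $y$ with $\varphi(y)<c$, or find $x$ with $\psi(x)\ge c-\varepsilon$. Indeed, bisection on $c$ then gives a $2\varepsilon$-solution, and we may halve $\varepsilon$.

We compute $\varphi(y)$ whenever we ask for $b(y)$, and $\psi(x)$ for every $x$ obtained. We stop as soon as the problem is solved. Until then, each $x$ obtained satisfies $f(x,e_i)<c-\varepsilon$ for a known $i$. For $\alpha\ge c-\varepsilon/2$, the closed convex set

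$$C(x,\alpha):=\{u\in\Delta:f(x,u)\le\alpha\}$$

then contains $e_i+(\varepsilon/4)(\Delta-e_i)$, by (8). It thus contains a known ball of radius $\varepsilon/(4n)$, and Lemma 2.2 applies to it.

Put $\delta:=\varepsilon/(6n)$ and $\rho:=\delta/n$. We say that $x$ *secures* an affine function $G$ at level $\alpha$ if $f(x,u)\ge\alpha$ for all $u\in\Delta$ with $G(u)\ge0$. This property is unchanged when $G$ is multiplied by a positive number.

*Step 1. Covering $\Delta$ by secured half-spaces.* Let $p\in\Delta$, $x:=b(p)$, and $C:=C(x,c-\delta)$. Since $f(x,p)\ge c$, the projection $q^*$ of $p$ onto $C$ satisfies $|p-q^*|\ge\rho$. Lemma 2.2 gives $q\in C$ with $|p-q|\le|p-q^*|+\rho^4/24$. Since $\Delta$ has diameter $\sqrt2$,

$$|q-q^*|^2\le|p-q|^2-|p-q^*|^2\le\rho^4/8 .$$

Define $g_p(u):=\langle p-q,u-p\rangle$. Its oscillation on $\Delta$ is at most 2, and for $u\in C$,

$$g_p(u)\le-\rho^2+\sqrt2\,|q-q^*|\le-\rho^2/2 .$$

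Thus, $x$ secures $G_p:=g_p+\rho^2/4$ at level $c-\delta$.

Lemma 2.1, with $\eta:=\rho^2/8$, yields polynomially many points $p$ such that $\max_pG_p\ge0$ on $\Delta$. By the Von Neumann theorem, a convex combination of these functions is nonnegative on $\Delta$. By the Carathéodory theorem, we may assume that it has at most $n+1$ terms.

*Step 2. Adding two secured functions.* Suppose that $x$ secures $G$ and $x'$ secures $G'$, both at level $\alpha$, where $\alpha-2\delta\ge c-\varepsilon/2$. We find a point on $\sigma:=\sigma_{x,x'}$ that secures $G+G'$ at level $\alpha-2\delta$. Let

$$R:=\{u\in\Delta:G(u)+G'(u)\ge0\},$$

which we may assume nonempty. The sets $R_0:=R\cap\{G<0\}$ and $R_1:=R\cap\{G'<0\}$ are disjoint and open in $R$. By (P2), the convex set

$$U_s:=\{u\in R:f(\sigma(s),u)<\alpha\}$$

is contained in $R_0\cup R_1$. Being connected or empty, it lies in one of these two sets. Moreover, $U_0\subset R_0$ and $U_1\subset R_1$.

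To test a parameter $s$, apply Lemma 2.2 to $C(\sigma(s),\alpha-2\delta)$, with $h:=\operatorname{dist}(\cdot,R)$ and accuracy $\rho/2$. If the resulting point $q$ has $h(q)>\rho/2$, then this set misses $R$. In that case, the test succeeds, and $\sigma(s)$ is the required point. Otherwise, by (8), the point $u_s\in R$ nearest to $q$ satisfies

$$f(\sigma(s),u_s)\le\alpha-3\delta/2 .$$

If every test failed, then $u_0\in R_0$ and $u_1\in R_1$. Bisection would give $s,s'$ with $|s-s'|\le\delta$, $u_s\in R_0$, and $u_{s'}\in R_1$. Both points would belong to $U_{s'}$, a contradiction. Hence, one of at most $\lceil\log(1/\delta)\rceil+2$ tests succeeds.

Finally, apply Step 2 at most $n$ times to the terms of the convex combination from Step 1. Unless we stop earlier, we obtain a point $x$ that secures a function nonnegative on $\Delta$, at level at least

$$c-(2n+1)\delta\ge c-\varepsilon/2 .$$

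Then, $\psi(x)\ge c-\varepsilon/2$, and the problem is solved. □

**Remark 3.1.** Several ingredients above are classical. The connectedness dichotomy in Theorem 3.2(i) and in Step 2 of Theorem 3.3 is the one used in Refs. 3–8 and in Komiya's proof of the Sion theorem (Ref. 11). Revealing a random instance gradually, and showing that the algorithm cannot guess ahead, is a standard method for lower bounds; see Nemirovski (Ref. 12). To our knowledge, the dated chains with the estimate (2), the tree procedure in Theorem 3.2(ii), and the resulting complexity bounds are new.

**Remark 3.2.** Hazan and Koren (Ref. 13) determined, up to logarithmic factors, the complexity of $N\times N$ matrix games with best-reply oracles. Their bound is polynomial in the number of pure strategies, whereas ours is superpolynomial in the number $n$ of strategies that span the game. Exponential query bounds are known for Brouwer fixed points (Ref. 14) and for stationary points of nonconvex-nonconcave games (Ref. 15), but those problems have no connectedness hypotheses. The closest analog of Corollary 3.2(i) that we know is the optimality of nested binary search for Tarski fixed points in two dimensions (Ref. 16). Algorithms for saddle points on nonlinear spaces are given in Refs. 17–18. They use geodesic convexity together with gradients or proximal steps, which path games do not provide.

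## 4. Conclusions

In this note, we have shown that replacing segments by paths preserves the existence of saddle points but not their efficient computation from payoffs, best replies, and paths. Under (P1)–(P3), the nested bisection behind the topological minimax theorem has the optimal exponent. When the payoff is Lipschitz along all paths, the problem remains superpolynomial, and for affine games its complexity is quasipolynomial. Segments on the minimizer's side alone restore polynomial complexity.

Two questions are not settled here. First, for uniform games that are not affine, we know only that the optimal exponent of $\log(1/\varepsilon)$ lies between $\lceil\log n\rceil$ and $n-1$. Second, our lower bounds concern high accuracy, and they do not exclude an algorithm polynomial in $n$ and $1/\varepsilon$.
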